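# A Short Proof of the Unified Parametric Quadratic Programming Solution of Three Stochastic Linear Programming Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear program with normally distributed costs, a positive definite covariance matrix, and a finite maximum expected value. Kojima and Kaneko showed that one parametric quadratic program generates all mean-variance efficient points, solves the P-model for every target up to the maximum expected value, and solves Kataoka's model for every probability level in $[\frac12,1)$. They also gave the correspondence between the parameters. We give a shorter proof. For the two probabilistic models it uses one completion of a square and the existence of a maximum on a compact set. It needs neither Kuhn–Tucker conditions nor regularity of the solution path, and it applies whether or not the origin is feasible.

AMS Subject Classifications: 90C15, 90C20, 90C31.

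Key Words: Stochastic Linear Programming, Parametric Quadratic Programming, P-Model, Kataoka Model.

## 1. Introduction.

This paper concerns the stochastic linear program

$$P0\qquad \text{maximize } \xi^Tx \text{ subject to } x\in X=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\},$$

in which $\xi$ is normal with mean $c$ and covariance matrix $V$. The standing assumptions are those of Kojima and Kaneko [11]:

(1) $V$ is positive definite;

(2) the program $P1$ of maximizing $c^Tx$ over $X$ has an optimal solution.

By (1), the standard deviation $\|x\|=(x^TVx)^{1/2}$ of $\xi^Tx$ is a norm. Four deterministic models are associated with $P0$:

$$
\begin{aligned}
&P2 &&\text{find the efficient points of } X \text{ for } (c^Tx,\,-\|x\|^2);\\
&P3(\alpha) &&\text{maximize } \alpha c^Tx-\tfrac12\|x\|^2 \text{ subject to } x\in X &&(\alpha\ge0);\\
&P4(\beta) &&\text{maximize } \Pr\{\xi^Tx\ge\beta\} \text{ subject to } x\in X &&(\beta\in\mathbb R);\\
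&P5(\gamma) &&\text{maximize } \theta \text{ subject to } \Pr\{\xi^Tx\ge\theta\}\ge\gamma,\ x\in X &&(0<\gamma<1).
\end{aligned}
$$

A feasible point is efficient if no feasible point is at least as good in both criteria and better in one. We say that $x$ solves $P5(\gamma)$ if $(x,\theta)$ does for some $\theta$. The main result of [11], Theorems 4–7 there, matches the solutions of $P4$ and $P5$ with those of $P3$ over explicit parameter ranges. We prove all parts of it, together with its corollaries and the companion result on $P2$.

The model $P2$ is due to Markowitz [13], and its relation to $P3$ is classical. That $P3(\alpha)$ solves $P1$ for large finite $\alpha$ is also a case of the perturbation theorem of Mangasarian and Meyer [12]. We use the standard multiplier argument for these facts; compare Friedlander and Tseng [5].

The model $P4$ is known as the P-model or minimum-risk problem. Reductions to quadratic programming were given before [11] by Geoffrion [8], Bergthaller [2] and Dragomirescu [4]. Its objective is an increasing function of a ratio. Replacing the ratio by a difference, as we do, is the device of Jagannathan [9] and Dinkelbach [3].

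The model $P5$ is Kataoka's [10] and is also treated in [8]. It amounts to maximizing the mean minus a multiple of the standard deviation. The equivalence of that problem with a quadratic program, Property 2(i) below, is known. It is proved in [11], and in a perspective formulation by Atamtürk and Gómez [1, Proposition 2], by matching two Kuhn–Tucker systems. The same relation connects the Lasso with the square-root Lasso [7, Section 1.5]. The identity we use is the inequality $2uv\le u^2+v^2$ that underlies the perspective formulation, with its remainder kept. The usual variation along a segment then gives the converse direction.

The contribution here is thus the proof, not the statements. The only earlier proof of the complete result known to us is that of [11],¹ and three parts of it are removed.

- In [11] a prescribed $\beta$ or $\gamma$ is reached by the intermediate value theorem. This requires continuity of the solution path and its behavior at both ends, which are derived from a pivoting algorithm. We instead take a solution of $P4$ or $P5$, which exists by compactness, and read off $\alpha$ from it.
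- The norm is not differentiable at the origin, so [11] proves each theorem a second time for $0\in X$, cutting off the origin with an extra constraint. Our identity holds at the origin, and one proof covers both cases.
- The monotonicity of the parameter correspondence is proved in [11] through a further Kuhn–Tucker system. Here it follows by adding two inequalities.

Section 2 treats $P2$ and establishes the required properties of $P3$. Sections 3 and 4 deal with $P4$ and $P5$, and Section 5 relates these two models to each other.

¹ The papers [2], [4] and [8] are cited for priority. We have not compared their proofs with ours in detail.

## 2. Properties of the Parametric Quadratic Program $P3(\alpha)$ and the Efficient Solutions of $P2$.

The objective of $P3(\alpha)$ is strictly concave and tends to $-\infty$ as $\|x\|\to\infty$. Hence $P3(\alpha)$ has exactly one solution, denoted $\varphi(\alpha)$. For real $\lambda$ we introduce the auxiliary problem

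$$Q(\lambda)\qquad\text{maximize } h_\lambda(x)=c^Tx-\lambda\|x\| \text{ subject to } x\in X.$$

The remaining notation is:

$$
\begin{aligned}
x^*&=\text{the solution of } P1 \text{ of least norm}, \qquad \beta^*=c^Tx^*,\\
k(\alpha)&=\|\varphi(\alpha)\|/\alpha \qquad(\alpha>0),\\
r(\alpha)&=c^T\varphi(\alpha)-\|\varphi(\alpha)\|^2/\alpha=h_{k(\alpha)}(\varphi(\alpha)) \qquad(\alpha>0),\\
\Phi&=\text{the standard normal distribution function, with } \Phi(\infty)=1.
\end{aligned}
$$

In the notation of [11], $s(\alpha)=-k(\alpha)$ and $I(s)=\Phi(-s)$, so that $I(s(\alpha))=\Phi(k(\alpha))$.

For $P2$, and nowhere else, we use the Lagrange multiplier rule for linear constraints [14, Section 28]: *if $y$ minimizes a convex function $g:\mathbb R^n\to\mathbb R$ over $\{x\in X:c^Tx\ge t\}$, where $X$ is a polyhedron, then $y$ minimizes $g(x)-\alpha c^Tx$ over $X$ for some $\alpha\ge0$.*

**Theorem 1** ([11, Theorems 1 and 2]).

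*There is $\alpha^*\ge0$ such that $\varphi(\alpha)=x^*$ for all $\alpha\ge\alpha^*$. The efficient solutions of $P2$ are exactly the points $\varphi(\alpha)$, $0\le\alpha\le\alpha^*$.*

*Proof:* A feasible point that is at least as good as $\varphi(\alpha)$ in both criteria solves $P3(\alpha)$, and so equals $\varphi(\alpha)$. Thus $\varphi(\alpha)$ is efficient. Conversely, an efficient point $y$ minimizes $\frac12\|x\|^2$ over $\{x\in X:c^Tx\ge c^Ty\}$. By the multiplier rule, $y=\varphi(\alpha)$ for some $\alpha\ge0$.

The point $x^*$ is efficient, so $x^*=\varphi(\alpha^*)$ for some $\alpha^*\ge 0$. For $\alpha\ge\alpha^*$, the objective of $P3(\alpha)$ is that of $P3(\alpha^*)$ plus $(\alpha-\alpha^*)c^Tx$. Since $x^*$ maximizes both summands over $X$, we have $\varphi(\alpha)=x^*$. □

In [11], $\alpha^*$ is the last critical value of a pivoting algorithm, beyond which $\varphi$ is affine. An affine function that is eventually constant is constant, so Theorem 1 holds for that value too.

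The rest of the paper rests on the following property, which does not use Theorem 1.

**Property 2.**

*(i) Let $\alpha>0$, $y\in X$ and $\lambda=\|y\|/\alpha$. Then $y=\varphi(\alpha)$ if and only if $y$ solves $Q(\lambda)$.*

*(ii) For $\lambda>0$ and real $\theta$, the set $\{x\in X:h_\lambda(x)\ge\theta\}$ is compact. In particular, $Q(\lambda)$ has a solution.*

*Proof:* (i) Let $q(x)=c^Tx-\|x\|^2/(2\alpha)$, whose unique maximizer over $X$ is $\varphi(\alpha)$. Expanding the square shows that, for all $x$,

$$q(x)-q(y)=h_\lambda(x)-h_\lambda(y)-\frac{(\|x\|-\|y\|)^2}{2\alpha}.\tag{3}$$

If $y$ solves $Q(\lambda)$, the right side is nonpositive on $X$, so $y=\varphi(\alpha)$.

Conversely, let $y=\varphi(\alpha)$, $x\in X$ and $0<t\le1$. Apply (3) at the feasible point $y+t(x-y)$. The concavity of $h_\lambda$ and the triangle inequality give

$$0\ \ge\ t\,\bigl(h_\lambda(x)-h_\lambda(y)\bigr)-\frac{t^2\|x-y\|^2}{2\alpha}.$$

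Dividing by $t$ and letting $t\to0$ yields $h_\lambda(x)\le h_\lambda(y)$.

(ii) The set is closed, and its points satisfy $\lambda\|x\|\le\beta^*-\theta$. □

We record the two directions of (i) in the form in which they are used:

(4) For $\alpha>0$, the point $\varphi(\alpha)$ solves $Q(k(\alpha))$, with optimal value $r(\alpha)$.

(5) If $\lambda>0$ and $y\ne0$ solves $Q(\lambda)$, then $\alpha=\|y\|/\lambda$ satisfies $\varphi(\alpha)=y$, $k(\alpha)=\lambda$ and $r(\alpha)=h_\lambda(y)$.

**Property 3** ([11, Property 9 and (14)]).

*If $0<\alpha_1<\alpha_2$, then $k(\alpha_1)\ge k(\alpha_2)$ and $r(\alpha_1)\le r(\alpha_2)$. Equality holds in both or in neither.*

*Proof:* Write $y_i=\varphi(\alpha_i)$ and $k_i=k(\alpha_i)$. By (4), $h_{k_1}(y_1)\ge h_{k_1}(y_2)$ and $h_{k_2}(y_2)\ge h_{k_2}(y_1)$. Adding these and using $\|y_i\|=\alpha_ik_i$ gives

$$(k_2-k_1)(\alpha_2k_2-\alpha_1k_1)\le0.$$

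Both factors would be positive if $k_2>k_1$, so $k_1\ge k_2$. If $k_1=k_2$, then $r(\alpha_1)=r(\alpha_2)$ by (4). If $k_1>k_2$, then $y_1\neq0$, and $r(\alpha_2)\ge h_{k_2}(y_1)>h_{k_1}(y_1)=r(\alpha_1)$. □

For $0\in X$, the monotonicity of $k$ is also a known fact about projections onto convex sets, due to Gafni and Bertsekas [6].

## 3. Correspondence between $P3(\alpha)$ and the P-Model $P4(\beta)$.

Put $\beta_0=-\infty$ if $0\notin X$, and $\beta_0=0$ if $0\in X$.

**Theorem 4** ([11, Theorems 4 and 5]).

*(i) Let $\alpha>0$, and suppose that $0\notin X$ or $r(\alpha)\ne0$. Then $\varphi(\alpha)$ solves $P4(r(\alpha))$, with optimal value $\Phi(k(\alpha))$.*

*(ii) Each $\beta\in(\beta_0,\beta^*)$ equals $r(\alpha)$ for some $\alpha>0$ such that $\varphi(\alpha)$ solves $P4(\beta)$. If $0\in X$ and $\beta\le0$, the origin solves $P4(\beta)$.*

*(iii) If $\beta\in(\beta_0,\beta^*)$ and $y$ solves $P4(\beta)$, then $\alpha=\|y\|^2/(c^Ty-\beta)$ is well defined and positive, $y=\varphi(\alpha)$, and $\beta=r(\alpha)$.*

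*Proof:* If $0\in X$ and $\beta\le0$, the origin attains probability one, which proves the last assertion of (ii).

Now let $\beta>\beta_0$. For $x\neq0$,

$$\Pr\{\xi^Tx\ge\beta\}=\Phi(\rho(x))>0,\qquad\text{where } \rho(x)=\frac{c^Tx-\beta}{\|x\|}.$$

If the origin is feasible, it has probability zero and satisfies $h_\lambda(0)=0<\beta$ for all $\lambda$. Take a nonzero $y\in X$ and put $\lambda=\rho(y)$, so that $h_\lambda(y)=\beta$. Then

$$
\begin{aligned}
y\text{ solves }P4(\beta)&\iff\rho\le\lambda\text{ on }X\setminus\{0\}\\
&\iff h_\lambda\le\beta\text{ on }X\iff y\text{ solves }Q(\lambda).
\end{aligned}\tag{6}
$$

(i) Let $y=\varphi(\alpha)$ and $\beta=r(\alpha)$. If $0\in X$, then $\beta\ge h_{k(\alpha)}(0)=0$ by (4), so the hypothesis gives $\beta>0$ and $y\ne0$. Thus $\beta>\beta_0$ and $y\ne0$ whether or not $0\in X$. Since $\rho(y)=k(\alpha)$, the assertion follows from (4) and (6).

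(iii) We have $x^*\ne0$, because $x^*=0$ would give $\beta_0=\beta^*=0$. Put $\varepsilon=\rho(x^*)>0$. The solution $y$ is at least as good as $x^*$, so $y\ne0$ and $\lambda=\rho(y)\ge\varepsilon$. By (6), $y$ solves $Q(\lambda)$. Now (5) applies, with $\|y\|/\lambda=\|y\|^2/(c^Ty-\beta)$.

(ii) By (iii), it suffices to show that $P4(\beta)$ has a solution. With $\varepsilon$ as above,

$$\{x\in X\setminus\{0\}:\rho(x)\ge\varepsilon\}=\{x\in X:h_\varepsilon(x)\ge\beta\}.$$

This set contains $x^*$ and is compact by Property 2(ii). A maximizer of the continuous function $\rho$ on it solves $P4(\beta)$. □

At the endpoint $\beta=\beta^*$, the point $x^*$ is a solution. If $\beta^*>\beta_0$, this is (6) with $\lambda=0$. Otherwise $\beta^*=0$ and $x^*=0$, and (ii) applies.

Parts (i) and (ii), together with Property 3, show in which direction a trial value of $\alpha$ should be moved.

**Corollary.**

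*Let $\bar\beta\in(\beta_0,\beta^*)$ and $\bar\alpha>0$. There is $\hat\alpha>0$ such that $r(\hat\alpha)=\bar\beta$ and $\varphi(\hat\alpha)$ solves $P4(\bar\beta)$. One may take $\hat\alpha=\bar\alpha$ when $r(\bar\alpha)=\bar\beta$. One has $\hat\alpha>\bar\alpha$ when $r(\bar\alpha)<\bar\beta$, and $\hat\alpha<\bar\alpha$ when $r(\bar\alpha)>\bar\beta$.*

## 4. Correspondence between $P3(\alpha)$ and the Kataoka Model $P5(\gamma)$.

By Property 3 we may define

$$k^*=\lim_{\alpha\to0^+}k(\alpha)=\sup_{\alpha>0}k(\alpha)\in[0,\infty],\qquad\gamma^*=\Phi(k^*).$$

If $0\notin X$, then $k(\alpha)\ge\|\varphi(0)\|/\alpha$ with $\varphi(0)\neq0$, so $\gamma^*=1$. If $0\in X$, then $\gamma^*$ is the threshold defined in [11, (11)–(12)].

**Theorem 5** ([11, Theorems 6 and 7]).²

*(i) For each $\alpha>0$, the point $\varphi(\alpha)$ solves $P5(\Phi(k(\alpha)))$, with optimal value $r(\alpha)$.*

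*(ii) Each $\gamma\in(\frac12,\gamma^*)$ equals $\Phi(k(\alpha))$ for some $\alpha>0$ such that $\varphi(\alpha)$ solves $P5(\gamma)$. For $\gamma\in[\gamma^*,1)$, the origin solves $P5(\gamma)$.*

*(iii) If $\gamma\in(\frac12,\gamma^*)$ and $y$ solves $P5(\gamma)$, then $\alpha=\|y\|/\Phi^{-1}(\gamma)$ is positive, $y=\varphi(\alpha)$, and $\gamma=\Phi(k(\alpha))$.*

*Proof:* Put $\lambda=\Phi^{-1}(\gamma)$. For all $x$ and $\theta$,

$$\Pr\{\xi^Tx\ge\theta\}\ge\gamma\iff\theta\le h_\lambda(x).$$

Indeed, for $x\ne0$ the probability is $\Phi((c^Tx-\theta)/\|x\|)$, and for $x=0$ both sides say that $\theta\le0$. Hence $P5(\gamma)$ and $Q(\lambda)$ have the same solutions and the same optimal value.

(i) This is now (4).

(iii) Here $0<\lambda<k^*$. By (5), it suffices to show that $y\neq0$, which is clear if $0\notin X$. If $0\in X$, choose $\alpha'>0$ with $k(\alpha')>\lambda$, and put $z=\varphi(\alpha')$. Then $z\ne0$, and (4) gives

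$$h_\lambda(y)\ge h_\lambda(z)>h_{k(\alpha')}(z)\ge h_{k(\alpha')}(0)=0.$$

Thus $y\ne0$.

(ii) By Property 2(ii), $Q(\lambda)$ has a solution for each $\lambda>0$. Together with (iii), this proves the first assertion. For the second we may assume $k^*<\infty$. If $\lambda>k^*$, a nonzero solution would give $k(\alpha)=\lambda>k^*$ by (5), which is impossible. The solution is therefore the origin; that is, $0\in X$ and $c^Tx\le\lambda\|x\|$ for all $x\in X$. Letting $\lambda$ decrease to $k^*$ shows that the origin also solves $Q(k^*)$. □

At the endpoint $\gamma=\frac12$, the problem is $Q(0)=P1$, which $x^*$ solves. As in Section 3, Property 3 gives a rule for locating $\alpha$.

**Corollary.**

*Let $\bar\gamma\in(\frac12,\gamma^*)$ and $\bar\alpha>0$. There is $\hat\alpha>0$ such that $\Phi(k(\hat\alpha))=\bar\gamma$ and $\varphi(\hat\alpha)$ solves $P5(\bar\gamma)$. One may take $\hat\alpha=\bar\alpha$ when $\Phi(k(\bar\alpha))=\bar\gamma$. One has $\hat\alpha>\bar\alpha$ when $\Phi(k(\bar\alpha))>\bar\gamma$, and $\hat\alpha<\bar\alpha$ when $\Phi(k(\bar\alpha))<\bar\gamma$.*

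² In [11] the formula in (iii) appears with denominator $I^{-1}(\gamma)=-\Phi^{-1}(\gamma)$, which would make $\alpha$ negative. We have corrected the sign. For $s(\alpha)$ we follow the definition in Section 2 of [11].

## 5. Correspondence between the P-Model $P4(\beta)$ and the Kataoka Model $P5(\gamma)$.

Both models have been reduced to $Q(\lambda)$. Kataoka's model prescribes $\lambda$, while the P-model prescribes the optimal value. The first parts of Theorems 4 and 5 therefore give the following reciprocity.

**Property 6** (compare [11, Property 8]).

*Let $\alpha>0$, $\beta=r(\alpha)$ and $\gamma=\Phi(k(\alpha))$. Then $\varphi(\alpha)$ solves $P5(\gamma)$ with optimal value $\beta$. If $0\notin X$ or $\beta\ne0$, it also solves $P4(\beta)$ with optimal value $\gamma$.*

The proviso in the last sentence appears in Theorem 5(i) of [11] but is omitted from Property 8 there. It is necessary. Take $n=1$, $X=[0,1]$ and $c=V=1$. For $0<\alpha\le1$ we have $\varphi(\alpha)=\alpha$ and $r(\alpha)=0$. In $P4(0)$ this point attains probability $\Phi(1)$, whereas the origin attains probability one.

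Finally, the polyhedral form of $X$ was used only for Theorem 1. Under (1) and (2), Properties 2, 3 and 6, Theorems 4 and 5, and their corollaries hold with the same proofs for every closed convex set $X\subset\mathbb R^n$.
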